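\documentclass[10pt,onecolumn,letterpaper,twoside]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Fact}{Fact}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\newcommand*{\tran}{^{\mathsf{T}}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\ba}{\mathbf{a}}
\newcommand*{\bW}{\mathbf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}

\title{A New Packet Scheduling Algorithm with Vanishing Utility Optimality Gaps and Polylogarithmic Queue Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with fixed link capacities can attain its optimal utility with finite queues. When data travel as indivisible packets, however, small buffers still seem to have a price. Existing schedules either leave part of the capacity unused, or need buffers that grow polynomially with the number of sessions or the size of the network. This paper shows that neither cost is necessary. Every feasible flow in every network can be carried by packets at exactly its rates, for all time, with $O(\log^{15}\Gamma)$ packets stored at each node per incident link. Here $\Gamma$ is the number of links times the ratio of the total rate to the smallest path rate. The bound counts all sessions together and allows every link to be fully loaded. In particular, it is compatible with a utility optimality gap that decays like $O(1/t)$. The bound cannot be made constant: on some networks with $L$ links and degree four, every nearly optimal schedule stores $\Omega(\log L/\log\log L)$ packets per node. With first-in-first-out links, polynomial buffers can be necessary however the sources are paced. The technique places small reserves of packets along the paths and uses signed virtual queues to cancel rounding errors on every time scale.
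\end{abstract}

\section{Introduction}

A multi-hop network must decide how much data to admit and how to forward them, and it should do so with little memory at each node. The backpressure algorithm \cite{TE92} and its drift-plus-penalty extension \cite{Neely10} come within $O(1/V)$ of the optimal utility using queues of length $O(V)$. Yu and Neely \cite{YuNeely} show that this tradeoff disappears when link capacities are fixed: their algorithm has an $O(1/t)$ utility gap and bounded queues. Faster convergence is obtained in \cite{WangShroff}. These results treat data as infinitely divisible. Moreover, the bound in \cite{YuNeely} applies to each session separately and grows with the network.

For divisible data, an optimal static flow needs no storage beyond the data in transit. For packets this is far from clear. A fully loaded link can never make up for idle time, so it needs a packet whenever it becomes free. Its packets come from many slow sessions, each of which must also fit into every other link on its path. This leaves a basic question: \emph{can a packet network run at exactly optimal utility with a small total buffer at every node?}

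Earlier work gives two kinds of answers. One can emulate the fluid flow session by session \cite{PG94}. This loses no utility, but the buffer bound is proportional to the number of sessions on a link. Alternatively, one can give up capacity. Leighton, Maggs and Rao \cite{LMR94} obtain constant queues while losing a constant factor in throughput. Work \cite{AFHLZ} treats persistent sessions at load $1-\epsilon$, with bounds that depend on the fixed slack $\epsilon$, and work \cite{Enachescu} trades utilization for small buffers by pacing the sources. For a batch of packets with congestion $C$ much larger than the path length $D$, makespan $(1+o(1))C$ is attainable with buffers $O(C/D)$; see \cite[Ch.~6]{Scheideler} and \cite{Rothvoss}. Vector balancing methods \cite{Sevastjanov,ALS} do not need slack. But they treat a path as a single vector, and their bounds are polynomial in the path length or the network size.

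This paper answers the question. Let $L$ be the number of links, and let $\Gamma$ be $L$ times the ratio of the total rate to the smallest path rate of a given feasible flow. The new algorithm carries this flow exactly, and a node of degree $d_n$ never stores more than $O(d_n\log^{15}\Gamma)$ packets (Theorems \ref{thm:utility} and \ref{thm:queue}). The rates can be irrational, and the bound does not depend on the time horizon. For proportional fairness with $F$ sessions, fixed routes and unit capacities, it reads $O(d_n\log^{15}(LF))$. Conversely, $\Omega(\log L/\log\log L)$ packets per node can be necessary for every schedule, and $L^{\Omega(1)}$ can be necessary if links are first-in-first-out (Theorem \ref{thm:lower}). The new algorithm has two main features:
\begin{enumerate}
\item It holds packets back on purpose. A stretch of a path that lies between two reserves can run early or late without disturbing the rest of the path. Reserves are placed so that such stretches can compensate for each other, and no node receives more than a polylogarithmic amount per link.
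\item It keeps one signed virtual queue for each link and time scale. These queues record rounding errors, and the resulting weights advance or delay the traffic that has not yet been rounded.
\end{enumerate}
Unlike the algorithm of \cite{YuNeely}, it is centralized and takes the flow as its input.

Several ingredients have precedents. Controlling physical queues through two-sided bounds on signed virtual queues comes from \cite{YuNeely}. Nested blocks of a path, with waiting at their ends, are used in \cite{LMR94,Rothvoss}. Work \cite{FlowShop} shifts such blocks by vector balancing to obtain a logarithmic approximation factor for flow shops. That a few cuts can remove a large imbalance is the theme of necklace splitting \cite{AlonGraur}. Linear feedback on the accumulated error is in the spirit of \cite{ALS}, and the determinant potential below is the one used for online leverage scores in \cite{CMP}.

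\section{System Model and Problem Formulation}

The network is a directed graph $(\mathcal N,\mathcal L)$ with $L$ links, where parallel links are allowed. Node $n$ has $d_n$ incident links, and link $l$ has capacity $C_l>0$. Each of $F$ sessions $f$ has a concave utility $U_f$ with domain $[0,\infty)$ or $(0,\infty)$. It also has a set $\mathcal P_f$ of allowed simple paths from its source to its destination. Paths of different sessions are regarded as distinct. In path form, the problem of \cite{YuNeely} is
\begin{align}
\max\quad&\sum_f U_f(x_f)\label{eq:obj}\\
\text{s.t.}\quad&x_f=\sum_{p\in\mathcal P_f}r_p\in\operatorname{dom}(U_f),\quad\forall f,\\
&\sum_{p\ni l}r_p\le C_l,\quad\forall l,\qquad r_p\ge0,\quad\forall p.\label{eq:cap}
\end{align}
A nonzero vector $\mathbf r$ satisfying \eqref{eq:cap} is a \emph{feasible flow}. Let $r_{\min}$ be its smallest positive entry and define
\[
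\Gamma=\max\Big\{16,\ \frac{L\sum_pr_p}{r_{\min}}\Big\}.
\]

Data consist of indivisible packets of unit size. Link $l$ transmits one packet at a time and takes time $1/C_l$ to do so. A packet can start on a link only after it has finished the previous one. Sources always have data, and a packet is admitted when it starts on its first link. No packet is dropped, and the network is empty at time $0$. A \emph{schedule} is any choice of transmissions that obeys these rules. The \emph{queue length} $Z_n(t)$ is the number of packets of all sessions stored at node $n$, including those being transmitted from $n$.

\begin{Assumption}\label{ass:opt}
Problem \eqref{eq:obj}--\eqref{eq:cap} has a nonzero optimal solution, with session rates $x_f^*$.
\end{Assumption}

If $t\,\overline x_f(t)$ packets of session $f$ are delivered by time $t$, the \emph{utility optimality gap} is
\[
\Gap(t)=\sum_fU_f(x_f^*)-\sum_fU_f(\overline x_f(t)).
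\]

\begin{Fact}\label{fact:basic}
For every feasible flow there is one with the same session rates and at most $F+L$ positive entries.
\end{Fact}
\begin{IEEEproof}
Fixing the session rates and link loads imposes $F+L$ linear equations on $\mathbf r\ge\mathbf0$. Take a basic solution.
\end{IEEEproof}

The constant in an $O(1/t)$ gap may depend on the instance. All other asymptotic notation hides absolute constants.

\section{The New Packet Scheduling Algorithm}

\subsection{Discussion of Timetables and Physical Queues}

Fix a feasible flow, and choose the time unit so that $r_{\min}=1$. Split each path with $r_p>0$ into $\lfloor r_p\rfloor$ \emph{streams} of equal rate, which lies in $[1,2)$. A \emph{hop} is a pair consisting of a stream and one of its links, so there are at most $\Gamma$ hops. Hop $i$ uses link $l(i)$, and the next hop of its stream is $i+1$. \emph{Junction} $i$ lies between hops $i$ and $i+1$, at their common node. Define
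\[
J=\lceil\log_2\Gamma\rceil\ge4,\qquad\lambda=\kappa J^{11},\qquad\tau_k=2^{-k}\quad(0\le k\le J),
\]
where $\kappa\ge1$ is an absolute constant fixed in Lemma \ref{lm:good}. The index $k$ is called the \emph{level}. If link $l$ carries $c_l$ streams of total rate $\mu_l$, then
\begin{equation}\label{eq:sizes}
c_l\le\mu_l\le\min\{C_l,2^J\},\qquad L\le2^J.
\end{equation}

Each junction $i$ will receive a \emph{reserve} $g_i\ge\lambda/c_{l(i)}$. Roughly, this is the average number of packets of the stream that wait there. Most reserves are much smaller than one.

Let $\mathbb T=\{0,\tau_J,2\tau_J,\ldots\}$. A \emph{timetable} gives each hop a nondecreasing function $A_i:\mathbb T\to\mathbb Z$ with $A_i(0)=0$. Packet $m\ge1$ of the stream is \emph{released} to hop $i$ at the first time with $A_i(t)\ge m$. The next lemma turns timetables into physical schedules.

\begin{Lem}\label{lm:timetable}
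Suppose that, for all $t'\le t$ in $\mathbb T$, all links $l$ and all junctions $i$,
\begin{align}
\sum_{i':\,l(i')=l}\big(A_{i'}(t)-A_{i'}(t')\big)&\le\mu_l(t-t')+\lambda/40,\label{eq:T1}\\
A_{i+1}(t)&\le A_i(t')\quad\text{if }t-t'\le g_i/6.\label{eq:T2}
\end{align}
Let each link transmit its released packets in order of release, as early as possible. This is a schedule. Each packet finishes link $l$ within $\lambda/(20C_l)$ of its release, and at all times
\begin{equation}\label{eq:Zbound}
Z_n(t)\le\lambda d_n+\sup_{t'\in\mathbb T}\sum_{\text{junctions }i\text{ at }n}\big(A_i(t')-A_{i+1}(t')\big).
\end{equation}
\end{Lem}
\begin{IEEEproof}
By \eqref{eq:T1} and $\mu_l\tau_J\le1$, a closed time interval of length $v$ contains at most $C_lv+\lambda/20$ releases to link $l$. The unfinished released work at $l$ therefore never exceeds $\lambda/20$, which gives the bound on finishing times.

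Suppose a packet is released to hop $i+1$ at time $t$. Let $t'$ be the first point of $\mathbb T$ with $t'\ge t-g_i/6$. By \eqref{eq:T2}, the packet was released to hop $i$ by time $t'$. In particular $t'>0$, so $t-t'\ge g_i/6-\tau_J\ge(\lambda/6-1)/c_{l(i)}$. This exceeds $\lambda/(20C_{l(i)})$. Hence every packet has arrived before its next release.

Finally, a packet at node $n$ either awaits its next release or is an unfinished released packet of an outgoing link. The two terms of \eqref{eq:Zbound} cover these cases.
\end{IEEEproof}

The proof tolerates an additional delay of $1/C_l$ on each link. Thus all upper bounds below also hold for slotted networks with unit capacities.

\subsection{Placement of the Reserves}

An \emph{interval} $(i,j]$ is the set of hops $i+1,\ldots,j$ of a stream. Its \emph{interior} junctions are $i+1,\ldots,j-1$. For a set $I$ of hops of one stream, $\ba_I\in\{0,1\}^L$ is the indicator vector of its links.

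Algorithm \ref{alg:reserve} raises the reserves and cuts the streams into \emph{segments} $s=1,\ldots,S$ of consecutive hops. Cutting segment $s$ at all junctions with final reserve at least $\tau_k$ gives its \emph{$k$-blocks}, which form the set $\mathcal B_k(s)$. These partitions are nested, and the $J$-blocks are single hops by \eqref{eq:sizes}. A $k$-block can be shifted in time by an amount of order $\tau_k$. The freedom offered by the first $s$ segments is recorded in the matrices
\begin{equation}\label{eq:M}
X_{k,s}=\tau_k\sum_{I\in\mathcal B_k(s)}\ba_I\ba_I\tran,\qquad M_{k,s}=\lambda\,\mathrm{Id}+\sum_{s'\le s}X_{k,s'}.
\end{equation}
To keep reserves from piling up, every increase is charged to an \emph{account} $D_l$ of an adjacent link. The accounts determine the \emph{heights} used in the next definition. Put $\beta=13\lambda J^3$.

\begin{Def}\label{def:critical}
While segment $s$ is being built, an interval $I=(i,j]$ with $j\ge i+2$ and with hop $i$ in this segment is \emph{$k$-critical} if both conditions below hold.
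\begin{enumerate}
\item Every interior junction has reserve less than $\tau_k$, and is at least as high as both junctions $i$ and $j$.
\item Either $\ba_I\tran M_{k,s-1}^{-1}\ba_I>1/\lambda$, or the interior reserves sum to more than $4J\tau_k$.
\end{enumerate}
\end{Def}

\begin{algorithm}
\caption{Placement of the Reserves}\label{alg:reserve}
Start with $g_i=\lambda/c_{l(i)}$ and $D_l=0$. Take the streams in any order. Segment $s=1,2,\ldots$ begins at the first unassigned hop of the current stream and is built as follows:
\begin{itemize}
\item Give link $l$ the height $\min\{J,\lfloor D_l/\beta\rfloor\}$. The \emph{payer} of a junction is the lower of its two links, with ties broken arbitrarily. The junction has the height of its payer. Heights and payers stay fixed until the segment is closed.
\item Visit in order the junctions $j$ that follow the first hop of the segment. At each $j$:
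\begin{enumerate}
\item For $k=J-1,\ldots,0$: if some interval $(i,j]$ is $k$-critical, \emph{select} one. Replace $g_i$ by $\max\{g_i,\tau_k\}$ and $g_j$ by $\max\{g_j,\tau_k\}$. Add each increase to the account of the junction's payer.
\item If $g_j\ge1$, close the segment with hop $j$ as its last hop.
\end{enumerate}
If the junctions run out, close the segment at the destination.
\item Compute $M_{k,s}$ for all $k$ by \eqref{eq:M}.
\end{itemize}
\end{algorithm}

\subsection{Construction of the Timetable}

Let $\rho_s$ be the rate of the stream that contains segment $s$. For a hop $i$ of $s$, let $I_k(i)$ be its $k$-block, and let $o_i$ be the sum of the reserves between the first hop of $s$ and hop $i$.

Each segment has \emph{thresholds} $\theta_{s,m}\in(m-1,m]$ for $m\in\mathbb Z$. Each hop has a clock, and it releases a packet whenever this clock passes a threshold. Define the counting function and its rounding error by
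\[
G_s(\phi)=\max\{m:\theta_{s,m}\le\phi\},\qquad w_s(\phi)=G_s(\phi)-\phi.
\]
Then $|w_s|\le1$. For independent uniform thresholds, $\E w_s(\phi)=0$ for every $\phi$. The error is resolved into levels by
\[
w_{s,J}=w_s,\qquad w_{s,k}(\phi)=\frac1{\tau_k}\int_0^{\tau_k}w_s(\phi+v)\,dv\quad(0\le k<J).
\]

Algorithm \ref{alg:time} treats the segments in reverse order. Lemma \ref{lm:identity} will show that $M_{k,s}\bW_{k,s}(t)$ is a signed virtual queue. It is the level-$k$ excess that segments $s+1,\ldots,S$ have put on the links by time $t$. Each block is delayed in proportion to the sum of the weights on its links.

\begin{algorithm}
\caption{Construction of the Timetable}\label{alg:time}
Take thresholds as in Lemma \ref{lm:forever}, and set $\bW_{k,S}=\mathbf 0\in\mathbb R^L$ for all $k$. For $s=S,\ldots,1$ and $t\in\mathbb T$:
\begin{itemize}
\item Give each hop $i$ of $s$ the clock and the count
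\begin{equation}\label{eq:clock}
\Phi_i(t)=\rho_st-o_i-\sum_{k=0}^J\tau_k\,\ba_{I_k(i)}\tran\bW_{k,s}(t),\qquad N_i(t)=G_s(\Phi_i(t)).
\end{equation}
\item Write $\Phi_I$ for the clock of the first hop of a block $I$. For $I\in\mathcal B_k(s)$, let $\hat I$ be the $(k-1)$-block containing it, and put
\[
\xi_{k,I}(t)=w_{s,k}(\Phi_I(t))-w_{s,k-1}(\Phi_{\hat I}(t)).
\]
The second term is omitted when $k=0$.
\item For every $k$, update the weights by
\begin{equation}\label{eq:W}
\bW_{k,s-1}(t)=\bW_{k,s}(t)+M_{k,s-1}^{-1}\sum_{I\in\mathcal B_k(s)}\xi_{k,I}(t)\,\ba_I.
\end{equation}
\end{itemize}
Give the first segment of each stream the lag $\nu_s=2$. If segment $s'$ follows $s$ at junction $i$, put $\nu_{s'}=\nu_s+\lceil o_i+g_i+4\rceil$. For each hop $i$ of each segment $s$, output $A_i(t)=\max\{0,N_i(t)-\nu_s\}$.
\end{algorithm}

\section{Performance Analysis of Algorithms \ref{alg:reserve} and \ref{alg:time}}

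\subsection{Basic Facts from Matrix Analysis and Probability}

\begin{Fact}\label{fact:matrix}
Let $M\succ0$ and $X\succeq0$. Then $\det(M+X)\ge(1+\tr(M^{-1}X))\det M$. If $\tr(M^{-1}X)\le1$, then also
\[
M^{-1}XM^{-1}\preceq2\big(M^{-1}-(M+X)^{-1}\big).
\]
\end{Fact}
\begin{IEEEproof}
Diagonalize $M^{-1/2}XM^{-1/2}$. Its eigenvalues $y\ge0$ satisfy $\prod(1+y)\ge1+\sum y$, and $y\le2y/(1+y)$ when $y\le1$.
\end{IEEEproof}

\begin{Fact}[Freedman \cite{Freedman}]\label{fact:freedman}
Let $Y$ be a finite sum of martingale differences, each at most $b$ in absolute value, whose conditional variances sum to at most $v$. Then $\Pr(|Y|\ge\eta)\le2\exp(-\eta^2/(2v+2b\eta/3))$.
\end{Fact}

\subsection{Preliminaries}

Put $\alpha=3J/\sqrt\lambda$ and $\Lambda=11J^2$. The first two lemmas describe the output of Algorithm \ref{alg:reserve}. Every block is small compared with the freedom of the earlier segments, and the reserves that achieve this are spread evenly.

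\begin{Lem}\label{lm:blocks}
For every segment $s$ and level $k$:
\begin{enumerate}
\item Each $I\in\mathcal B_k(s)$ has $\ba_I\tran M_{k,s-1}^{-1}\ba_I\le\alpha^2$, and its interior reserves sum to at most $\Lambda\tau_k$.
\item The interior reserves of $s$ are at most $1$ each and sum to at most $2\Lambda+1$.
\item $|\mathcal B_k(s)|\le3\Lambda/\tau_k$ and $\tr(M_{k,s-1}^{-1}X_{k,s})\le1$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:blocks}.
\end{IEEEproof}

\begin{Lem}\label{lm:accounts}
The sum $g(n)$ of the reserves at node $n$ is at most $17d_n\lambda J^4$.
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:accounts}.
\end{IEEEproof}

The next lemma shows that the total error on a link is determined by the final weights alone.

\begin{Lem}\label{lm:identity}
For any thresholds, any link $l$ and any $t\in\mathbb T$,
\[
\sum_{i:\,l(i)=l}\big(N_i(t)+o_i\big)=\mu_lt+\lambda\sum_{k=0}^J\big[\bW_{k,0}(t)\big]_l.
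\]
\end{Lem}
\begin{IEEEproof}
For a hop $i$ of $s$, the sum $\sum_k\xi_{k,I_k(i)}$ telescopes to $w_s(\Phi_i)$. Hence
\[
N_i+o_i-\rho_st=\sum_k\big(\xi_{k,I_k(i)}-\tau_k\ba_{I_k(i)}\tran\bW_{k,s}\big).
\]
Arrange the level-$k$ terms of segment $s$ as a vector indexed by links. By \eqref{eq:M} and \eqref{eq:W}, this vector is
\[
\sum_{I\in\mathcal B_k(s)}\xi_{k,I}\ba_I-X_{k,s}\bW_{k,s}=M_{k,s-1}\bW_{k,s-1}-M_{k,s}\bW_{k,s}.
\]
Summing over $s$ leaves $\lambda\bW_{k,0}$.
\end{IEEEproof}

It remains to keep the weights small and slowly varying. Write $\nabla h(t)=(h(t+\tau_J)-h(t))/\tau_J$ and $\eta=1/(100J)$. To treat the final weights in the same way as the others, let $\mathcal B_k(0)$ consist of the $L$ single links, with $\ba_I$ the corresponding unit vectors.

\begin{Def}
An index $s\in\{0,\ldots,S\}$ is \emph{regular} at $t$ if
\begin{equation}\label{eq:regular}
|\ba_I\tran\bW_{k,s}(t)|\le\eta\quad\text{and}\quad\tau_k|\ba_I\tran\nabla\bW_{k,s}(t)|\le\eta,\qquad\forall k,\ \forall I\in\mathcal B_k(s).
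\end{equation}
Let $Y_n(t)$ be the sum of $N_i(t)-N_{i+1}(t)$ over the junctions $i$ at node $n$ that are interior to a segment. Time $t$ is \emph{good} if every index is regular at $t$ and $Y_n(t)\le3g(n)+3\lambda$ for every $n$.
\end{Def}

Hops $i$ and $i+1$ of one segment lie in different $k$-blocks only if $\tau_k\le g_i$, and these values $\tau_k$ sum to at most $2g_i$. So if segment $s$ is regular at $t$, then \eqref{eq:clock} gives, for its hops and interior junctions,
\begin{equation}\label{eq:clocks}
|\Phi_i(t)-\rho_st+o_i|\le1,\qquad\tfrac12\le\nabla\Phi_i(t)\le3,\qquad\tfrac12g_i\le\Phi_i(t)-\Phi_{i+1}(t)\le\tfrac32g_i.
\end{equation}

In the next two lemmas all thresholds are independent and uniform. The clocks of $s$, and its regularity, depend only on the thresholds of segments $s+1,\ldots,S$. Let $\E_s$ denote expectation conditional on those thresholds.

\begin{Lem}\label{lm:noise}
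Fix $k$ and suppose segment $s\ge1$ is regular at $t$. Let $(\zeta_I)_{I\in\mathcal B_k(s)}$ be either the family $(\xi_{k,I}(t))$ or the family $(\tau_k\nabla\xi_{k,I}(t))$. Then
\[
\E_s\zeta_I=0,\qquad\E_s|\zeta_I|\le40\Lambda\tau_k,\qquad\sum_I|\zeta_I|\le660\Lambda^2.
\]
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:noise}.
\end{IEEEproof}

\begin{Lem}\label{lm:good}
If $\kappa$ is a large enough absolute constant, each $t\in\mathbb T$ is good with probability at least $1-2^{-5J}$.
\end{Lem}
\begin{IEEEproof}
Let $\chi_q$ indicate that $q,\ldots,S$ are all regular at $t$. It is known before the thresholds of $q$ are drawn. Fix $s$, $k$, a vector $\ba=\ba_I$ with $I\in\mathcal B_k(s)$, and one of the two families in Lemma \ref{lm:noise}. Drop the index $k$ from the matrices and consider
\[
Y=\sum_{q>s}y_q,\qquad y_q=\chi_q\sum_{I'\in\mathcal B_k(q)}\zeta_{I'}\,\ba\tran M_{q-1}^{-1}\ba_{I'}.
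\]
The $y_q$ are martingale differences in the order $q=S,S-1,\ldots$. If $s$ is the largest irregular index, then by \eqref{eq:W} some sum of this form has $|Y|>\eta$.

We have $\ba\tran M_{q-1}^{-1}\ba\le\ba\tran M_s^{-1}\ba\le\alpha^2$. This follows from Lemma \ref{lm:blocks} if $s\ge1$, and from $M_0=\lambda\,\mathrm{Id}$ if $s=0$. By Cauchy--Schwarz, $|\ba\tran M_{q-1}^{-1}\ba_{I'}|\le\alpha^2$, so $|y_q|\le660\Lambda^2\alpha^2=O(J^6/\lambda)$. Moreover,
\begin{align*}
\E_qy_q^2&\overset{(a)}\le\chi_q\,\E_q\Big[\sum_{I'}|\zeta_{I'}|\cdot\sum_{I'}|\zeta_{I'}|\big(\ba\tran M_{q-1}^{-1}\ba_{I'}\big)^2\Big]\\
&\overset{(b)}\le O(\Lambda^3)\,\ba\tran M_{q-1}^{-1}X_qM_{q-1}^{-1}\ba\\
&\overset{(c)}\le O(\Lambda^3)\,\ba\tran\big(M_{q-1}^{-1}-M_q^{-1}\big)\ba.
\end{align*}
Here (a) is Cauchy--Schwarz, (b) uses Lemma \ref{lm:noise} and \eqref{eq:M}, and (c) uses Fact \ref{fact:matrix} and Lemma \ref{lm:blocks}. These bounds telescope to $O(\Lambda^3\alpha^2)=O(J^8/\lambda)$. Fact \ref{fact:freedman} gives
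\[
\Pr(|Y|>\eta)\le2e^{-\Omega(\lambda/J^{10})}=2e^{-\Omega(\kappa J)}.
\]
There are at most $4(J+1)2^J$ sums $Y$ to consider.

Now fix a node $n$. Segment $q$ has at most one interior junction $i$ at $n$. The variable $y=\chi_q(N_i(t)-N_{i+1}(t))$ is zero or counts the thresholds in an interval of length at most $3g_i/2\le3/2$. Thus $0\le y\le3$ and $\E_qy\le3g_i/2$, which gives $\E_qe^{y/3}\le1+(e-1)g_i/2\le e^{g_i}$. Multiplying over $q$ and applying Markov's inequality, the sum of these variables exceeds $3g(n)+3\lambda$ with probability at most $e^{-\lambda}$. This sum equals $Y_n(t)$ when all indices are regular. At most $2^J$ nodes have junctions, so a union bound completes the proof.
\end{IEEEproof}

A union bound cannot cover infinitely many times. However, each time involves only nearby thresholds.

\begin{Lem}\label{lm:forever}
There are thresholds for which every $t\in\mathbb T$ is good.
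\end{Lem}
\begin{IEEEproof}
To decide whether $t$ is good, run \eqref{eq:clock}--\eqref{eq:W} at the two times $t$ and $t+\tau_J$, and stop at the first irregular index. By \eqref{eq:clocks} and $0\le o_i\le2\Lambda+1$, this inspects only thresholds $\theta_{s,m}$ with $|m-\rho_st|\le3\Lambda$, and hence with $|m/\rho_s-t|\le3\Lambda$.

For integers $u\ge-1$, let $\Theta_u$ be the vector of thresholds with $m/\rho_s\in[6\Lambda u,6\Lambda(u+1))$. Let $\mathcal E_u$ be the event that some $t\in\mathbb T\cap[6\Lambda u+3\Lambda,6\Lambda u+9\Lambda)$ is not good. This event depends only on $(\Theta_u,\Theta_{u+1})$, and $\Pr(\mathcal E_u)\le6\Lambda2^{-4J}<1/4$.

Call a value of $\Theta_u$ \emph{promising} if $\Pr(\mathcal E_u\mid\Theta_u)\le1/2$. By Markov's inequality, a random value is promising with probability greater than $1/2$. Given a promising $\Theta_u$, there is therefore a promising $\Theta_{u+1}$ for which $\mathcal E_u$ does not occur. Start from a promising $\Theta_{-1}$ and continue by induction.
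\end{IEEEproof}

\subsection{Utility Optimality Gap Analysis}

\begin{Thm}\label{thm:utility}
For every feasible flow $\mathbf r$, the output of Algorithms \ref{alg:reserve} and \ref{alg:time} satisfies the hypotheses of Lemma \ref{lm:timetable}. In the resulting schedule, path $p$ delivers between $r_pt-b$ and $r_pt$ packets by time $t$, where $b$ does not depend on $t$. If $\mathbf r$ is optimal, then $\Gap(t)=O(1/t)$.
\end{Thm}
\begin{IEEEproof}
All times are good, so \eqref{eq:clocks} holds throughout. Thus each $N_i$ is nondecreasing and
\begin{equation}\label{eq:N}
|N_i(t)-\rho_st+o_i|\le2.
\end{equation}
Since $\nu_s\ge2$, we have $A_i(0)=0$. The increments of $A_i$ are at most those of $N_i$. Lemma \ref{lm:identity} and the regularity of index $0$ then give \eqref{eq:T1}, because $2\lambda(J+1)\eta\le\lambda/40$.

To check \eqref{eq:T2}, let $0\le t-t'\le g_i/6$. If junction $i$ is interior to a segment, then $\Phi_{i+1}(t)\le\Phi_{i+1}(t')+g_i/2\le\Phi_i(t')$. If it separates segments $s$ and $s'$, then $o_{i+1}=0$, and \eqref{eq:N} gives
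\[
N_{i+1}(t)-\nu_{s'}\le\rho_st'+g_i/3+2-\nu_{s'}\le\rho_st'-o_i-2-\nu_s\le N_i(t')-\nu_s.
\]
So Lemma \ref{lm:timetable} applies. By \eqref{eq:N}, the last hop of a stream has $\rho_st-o_i-2-\nu_s\le A_i(t)\le\rho_st$, and its packets finish within a fixed time of their release. This proves the claim on deliveries, which does not depend on the time unit.

If $\mathbf r$ is optimal, it follows that $0\le x_f^*-\overline x_f(t)=O(1/t)$. When $x_f^*>0$, the concave function $U_f$ is Lipschitz on $[x_f^*/2,x_f^*]$. When $x_f^*=0$, we have $\overline x_f(t)=0$. Hence $\Gap(t)=O(1/t)$.
\end{IEEEproof}

\subsection{Queue Length Analysis}

\begin{Thm}\label{thm:queue}
For every feasible flow, the schedule of Theorem \ref{thm:utility} satisfies
\[
Z_n(t)=O\big(d_n\log^{15}\Gamma\big),\qquad\forall n\in\mathcal N,\ \forall t\ge0.
\]
\end{Thm}
\begin{IEEEproof}
Consider the sum in \eqref{eq:Zbound}. The junctions interior to segments contribute at most $Y_n(t')\le3g(n)+3\lambda$. A junction between two segments has $g_i\ge1$. By \eqref{eq:N} and the choice of the lags, it contributes at most $g_i+9\le10g_i$. Therefore $Z_n(t)\le\lambda d_n+3\lambda+13g(n)$. By Lemma \ref{lm:accounts}, this is $O(d_n\lambda J^4)=O(d_nJ^{15})$ for $d_n\ge1$. Isolated nodes store nothing.
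\end{IEEEproof}

\begin{Cor}\label{cor:main}
\begin{enumerate}
\item Suppose each session has one path and $U_f(x)=\ln x$. Then a gap of $O(1/t)$ is attained with $Z_n(t)=O(d_n\log^{15}(2LFC_{\max}/C_{\min}))$, where $C_{\max}$ and $C_{\min}$ are the extreme capacities.
\item For any feasible flow and $\epsilon\in(0,1)$, all but an $\epsilon$ fraction of its total session rate can be carried with $Z_n(t)=O(d_n\log^{15}(2LF/\epsilon))$.
\end{enumerate}
\end{Cor}
\begin{IEEEproof}
For part 1, optimality gives $\sum_fx_f/x_f^*\le F$ for the session rates of every feasible flow. Sending session $f$ alone at rate $C_{\min}$ shows that $x_f^*\ge C_{\min}/F$. Also $\sum_fx_f^*\le FC_{\max}$. For part 2, apply Fact \ref{fact:basic} and discard the paths with rate below $\epsilon\sum_pr_p/(F+L)$.
\end{IEEEproof}

\subsection{Performance of the New Algorithm}

Theorems \ref{thm:utility} and \ref{thm:queue} give packets the vanishing gap that \cite{YuNeely} gives divisible data. The queue bound is for the whole node, involves no Lagrange multiplier, and sees the number of sessions and the path lengths only through $\log\Gamma$.

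Three limitations should be noted. First, the exponent $15$ and the constants have not been optimized, and the bound is not meant for practical buffer sizing. Second, exact optimality requires the dependence on $r_{\min}$ in $\Gamma$; Corollary \ref{cor:main} removes it in general only at an $\epsilon$ loss. Third, Lemma \ref{lm:forever} is an existence statement. Given the thresholds, Algorithm \ref{alg:reserve} and each time step of Algorithm \ref{alg:time} take a number of arithmetic operations polynomial in $\Gamma$.

\section{Lower Bounds on a Line Network}

This section shows that a nearly logarithmic factor is unavoidable, and that first-in-first-out service can be exponentially worse. Call a schedule \emph{FIFO} if every link serves the packets waiting for it in order of arrival and never idles while one waits. Admission times remain arbitrary.

\begin{Thm}\label{thm:lower}
Each statement below holds for infinitely many $L$, on some network with $L$ links, degrees at most four, one path per session, weighted logarithmic utilities, and an optimal flow with $\Gamma\le L^2$.
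\begin{enumerate}
\item Every schedule with $\limsup_{t\to\infty}\Gap(t)\le L^{-2}$ satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^T\sum_nZ_n(t)\,dt=\Omega\Big(\frac{L\log L}{\log\log L}\Big).
\]
\item Every FIFO schedule with $\limsup_{t\to\infty}\Gap(t)\le L^{-2}$ satisfies $\sup_{n,t}Z_n(t)=\Omega(L^{1/24})$.
\end{enumerate}
\end{Thm}

Take integers $2\le R\le K$ with $K$ large, and put $q=K^R$ and $H=q^6$. The nodes are $0,\ldots,H$. Stage $i$ consists of two parallel links from $i-1$ to $i$, labeled $+1$ and $-1$, so $L=2H$. Every session goes from $0$ to $H$, and session $f$ must use link $\sigma_{if}$ in stage $i$.

The sessions form classes $\mathcal F_1,\ldots,\mathcal F_R$ of sizes $F_j=qK^j$. Each session in class $j$ has the rate $x_f^*=x^{(j)}$, proportional to $K^{-4j}$ and normalized so that $\sum_fx_f^*=1$. With $\mathcal F_{\le j}$ and $\mathcal F_{>j}$ denoting unions of classes, summing geometric series gives
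\begin{equation}\label{eq:rates}
q^{-5}\le x^{(j)}\le q^{-1},\qquad F_jx^{(j)}\le K^{3-3j},\qquad\sum_{f\in\mathcal F_{>j}}x_f^*\le2K^{-3}F_jx^{(j)}.
\end{equation}
The capacity of each link is its load under $\mathbf x^*$, and $U_f(x)=x_f^*\ln x$. Every feasible flow has total rate at most $1$, so $\mathbf x^*$ is optimal. Also $\Gamma\le L^2$.

The idea is that each class makes rounding errors which the other classes cannot cancel. The faster classes have too few sessions, and the slower ones move too rarely. Each class must therefore keep its own reserves. To state this precisely, for a real array $z=(z_{if})$ and $2\le j\le R$ define
\begin{align*}
V_f(z)&=|z_{Hf}|+\sum_{i<H}|z_{if}-z_{i+1,f}|,\qquad P_j(z)=\sum_i\Big(\sum_{f\in\mathcal F_{\le j}}z_{if}^2\Big)^{1/2},\\
\Psi_j(z)&=\sqrt{F_j}\sum_{f\in\mathcal F_j}V_f(z)+\sqrt{F_{j-1}}\sum_{f\notin\mathcal F_j}V_f(z)+\frac{\ln q}{\sqrt{F_{j-1}}}\sum_i\sum_{f\in\mathcal F_{>j}}|z_{if}|.
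\end{align*}

\begin{Lem}\label{lm:signs}
There is an absolute constant $c_0$ with the following property. For all large $K$, the labels can be chosen so that every capacity is at least $1/4$ and, for at least half of the indices $j\in\{2,\ldots,R\}$,
\begin{equation}\label{eq:frame}
P_j(z)\le c_0\Big(\sum_i\Big|\sum_f\sigma_{if}z_{if}\Big|+\Psi_j(z)\Big),\qquad\forall z.
\end{equation}
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:signs}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Use the labels of Lemma \ref{lm:signs}. Let $N_{if}(t)$ count the packets of session $f$ that finish stage $i$ by time $t$. For large $T$, we have $\Gap(T)\le2L^{-2}$. This gap is a relative entropy, once $\overline{\mathbf x}(T)$ is padded to total mass one. Pinsker's inequality gives $\|\overline{\mathbf x}(T)-\mathbf x^*\|_1\le1/H$. Since $N_{if}\ge N_{Hf}$ and $\sum_fN_{if}(T)\le T$, it follows that
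\begin{equation}\label{eq:near}
\sum_f|N_{if}(T)/T-x_f^*|\le2/H,\qquad\forall i.
\end{equation}
Let $\overline Z_j$ be the integral over $[0,T+q^5]$ of the number of class-$j$ packets in the network, divided by $T$. Put $\overline Z=\sum_j\overline Z_j$.

Fix $j$ satisfying \eqref{eq:frame}, let $\Delta=1/(2x^{(j)})\le q^5$, and set
\[
z_{if}(t)=N_{if}(t+\Delta)-N_{if}(t)-x_f^*\Delta.
\]
Average \eqref{eq:frame} over $t\in[0,T]$. The average of $N_{if}(t+\Delta)-N_{if}(t)$ differs from $\Delta N_{if}(T)/T$ by a quantity that vanishes as $T\to\infty$. For large $T$, the terms are bounded as follows.
\begin{itemize}
\item For $f\in\mathcal F_j$, we have $z_{if}\in\mathbb Z+\frac12$. Hence $P_j(z)\ge H\sqrt{F_j}/2$.
\item The sum $y$ of $z_{if}$ over the sessions on one link of stage $i$ is at most $1$, so $|y|\le2-y$. Thus $|\sum_f\sigma_{if}z_{if}|\le4-\sum_fz_{if}$. By \eqref{eq:near}, its average is at most $5$.
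\item The difference $N_{if}-N_{i+1,f}$ counts the packets of $f$ at node $i$. So $\sum_{i<H}|z_{if}-z_{i+1,f}|$, summed over any class $j'$, has average at most $2\overline Z_{j'}$. Also $\sum_f|z_{Hf}|\le2\Delta+2$.
\item By \eqref{eq:rates} and \eqref{eq:near}, the average of $\sum_{f\in\mathcal F_{>j}}|z_{if}|$ is at most $2K^{-3}F_j+1\le3K^{-3}F_j$.
\end{itemize}
Divide by $\sqrt{F_j}$ and use $\ln q\le K\ln K$ to obtain
\[
\frac H2\le c_0\Big(\frac{5H}{\sqrt{F_j}}+2\overline Z_j+\frac{2\overline Z}{\sqrt K}+2q^5+2+\frac{3H\ln K}{K^{3/2}}\Big).
\]
For large $K$, this implies
\begin{equation}\label{eq:class}
\overline Z_j+\overline Z/\sqrt K\ge H/(5c_0).
\end{equation}

For part 1, take $K=R^2$ and sum \eqref{eq:class} over at least $(R-1)/2$ indices $j$. This gives $2\overline Z\ge(R-1)H/(10c_0)$. Since $L=2R^{12R}$, we have $R=\Theta(\log L/\log\log L)$.

For part 2, take $R=2$, so that $L=2K^{12}$. Suppose no node ever stores more than $B$ packets. Under FIFO, a packet then spends at most $4B$ time units at each node. By \eqref{eq:rates} and \eqref{eq:near}, at most $2K^{-3}T$ packets of class $2$ are admitted by time $T+q^5$, for large $T$. Hence $\overline Z_2\le8BHK^{-3}$, while $\overline Z\le2BH$. Now \eqref{eq:class} gives $B=\Omega(\sqrt K)$.
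\end{IEEEproof}

\section{Conclusion}

This paper shows that indivisible packets can be carried at exactly optimal utility, on fully loaded links, with polylogarithmic storage per link at every node. The worst-case requirement lies between $\Omega(\log\Gamma/\log\log\Gamma)$ and $O(\log^{15}\Gamma)$, whereas FIFO links can need polynomial storage. It remains open to find the right exponent, to decide whether $\Gamma$ can be replaced by $L$, and to attain such bounds by a distributed algorithm.

\appendices

\section{Proof of Lemma \ref{lm:blocks}}\label{app:blocks}

Once $(i,j]$ is selected at level $k$, we have $g_j\ge\tau_k$. Every interval of that stream selected later at level $k$ therefore has its left end at or after $j$. This has two consequences:
\begin{itemize}
\item[(S1)] The intervals selected at one level are disjoint.
\item[(S2)] From the visit of junction $j$ onward, each level raises at most one junction that precedes $j$.
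\end{itemize}

\emph{Part 1.} Write $\|\ba\|^2=\ba\tran M_{k,s-1}^{-1}\ba$. A single hop has norm at most $\lambda^{-1/2}$. This settles blocks of at most two hops, including all blocks with $k=J$. Otherwise, let $i_0<j_0$ be the first and last interior junctions of the block.

Starting at $i_0$, move repeatedly to the next strictly lower junction, until the leftmost lowest junction of $[i_0,j_0]$ is reached. Do the same leftward from $j_0$, until the rightmost lowest junction is reached. Heights lie in $\{0,\ldots,J\}$, so the visited junctions split $(i_0,j_0]$ into at most $2J+1$ intervals. In each of them, all interior junctions are at least as high as both ends.

Let $(i,j]$ be one of these intervals with at least two hops. Reserves only increase, so it satisfied condition 1 of Definition \ref{def:critical} when level $k$ was examined at $j$. Nothing was selected then, because the final $g_j$ is below $\tau_k$. So condition 2 failed. The interval has norm at most $\lambda^{-1/2}$, and its interior reserves summed to at most $4J\tau_k$ at that time. Later increases in its interior come only from levels above $k$. By (S2), they total at most $\tau_k$.

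Adding the first and last hops, the block is a union of at most $2J+3$ intervals of norm at most $\lambda^{-1/2}$. Its norm is thus at most $\alpha$. Its interior reserves sum to at most
\[
(2J+1)(4J+1)\tau_k+(2J+2)\tau_k\le\Lambda\tau_k.
\]

\emph{Part 2.} An interior junction of a segment has reserve below $1$ just after its visit. It can later reach $1$ only through a selection at level $0$, which closes the segment. So the segment has at most two $0$-blocks, separated by a reserve of exactly $1$. Apply part 1 with $k=0$.

\emph{Part 3.} By part 2, $|\mathcal B_k(s)|\le1+(2\Lambda+1)/\tau_k\le3\Lambda/\tau_k$. By part 1, the trace is at most $3\Lambda\alpha^2=297J^4/\lambda\le1$.

\section{Proof of Lemma \ref{lm:accounts}}\label{app:accounts}

Let $\mathcal L_h$ be the set of links whose final account is at least $h\beta$. We show that $|\mathcal L_{h+1}|\le|\mathcal L_h|/2$ for $0\le h\le J$.

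Fix $h$. Call a selected interval \emph{high} if at least one of its ends had height at least $h$ when it was selected. All its interior junctions then had height at least $h$. Each of its hops is adjacent to an interior junction, so all its links belong to $\mathcal L_h$. Give a level-$k$ selection the cost $\tau_k$, and let $E$ be the total cost of the high selections. They increase reserves by at most $2E$. Write $E=E_1+E_2$, where $E_1$ covers the selections that satisfy the first alternative in condition 2 of Definition \ref{def:critical}, and $E_2$ covers the rest.

\emph{Bound on $E_2$.} At level $k$, the intervals counted in $E_2$ are disjoint by (S1), and each has interior reserves exceeding $4J\tau_k$. The initial parts of these reserves total at most $\lambda|\mathcal L_h|$. The other parts are increases at junctions of height at least $h$, since heights are fixed within a segment. They therefore come from high selections and total at most $2E$. Summing over the $J$ levels gives
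\[
E_2\le(\lambda|\mathcal L_h|+2E)/4,\qquad\text{and hence}\qquad E\le2E_1+\lambda|\mathcal L_h|/2.
\]

\emph{Bound on $E_1$.} Fix $k<J$. Let $X_s'$ be the part of $X_{k,s}$ contributed by blocks whose links all lie in $\mathcal L_h$. Define
\[
M_s'=\lambda\,\mathrm{Id}+\sum_{s'\le s}X'_{s'}\preceq M_{k,s},\qquad e_s=\tr(M_{k,s-1}^{-1}X_s').
\]
Lemma \ref{lm:blocks} gives $e_s\le1$. Fact \ref{fact:matrix} gives $\det M_s'/\det M'_{s-1}\ge1+e_s\ge2^{e_s}$. On the other hand, Hadamard's inequality and \eqref{eq:sizes} give
\[
\det(M_S'/\lambda)\le\prod_{l\in\mathcal L_h}(1+c_l/\lambda)\le2^{J|\mathcal L_h|}.
\]
Thus $\sum_se_s\le J|\mathcal L_h|$.

Consider a level-$k$ interval $I$ of segment $s$ that is counted in $E_1$. Both its ends have final reserve at least $\tau_k$. By (S2), each of the levels $0,\ldots,k-1$ later raises at most one of its interior junctions. So $I$ is a union of at most $J$ blocks $I'\in\mathcal B_k(s)$. By Cauchy--Schwarz, they contribute
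\[
\tau_k\sum_{I'\subseteq I}\ba_{I'}\tran M_{k,s-1}^{-1}\ba_{I'}\ge\frac{\tau_k}J\,\ba_I\tran M_{k,s-1}^{-1}\ba_I>\frac{\tau_k}{\lambda J}
\]
to $e_s$. By (S1), no block is used twice. Level $k$ therefore contributes at most $\lambda J^2|\mathcal L_h|$ to $E_1$. Altogether $E_1\le\lambda J^3|\mathcal L_h|$ and $E\le3\lambda J^3|\mathcal L_h|$.

\emph{Conclusion.} A link is adjacent to at most two junctions of a stream, so its account grows by at most $2$ during one segment. Each link of $\mathcal L_{h+1}$ was thus charged at least $\beta-2$ in segments where its height was at least $h$. A junction has the height of its payer, so these charges came from high selections. Hence
\[
(\beta-2)|\mathcal L_{h+1}|\le2E\le6\lambda J^3|\mathcal L_h|,
\]
which proves the halving. Since $|\mathcal L_0|\le2^J$, the set $\mathcal L_{J+1}$ is empty. All reserves at node $n$ are either initial reserves of incoming links or increases paid by incident links. Therefore $g(n)\le d_n(\lambda+(J+1)\beta)\le17d_n\lambda J^4$.

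\section{Proof of Lemma \ref{lm:noise}}\label{app:noise}

The clocks are fixed under the conditioning, and $w_s(\phi)$ has mean zero for every $\phi$. Hence $\E_s\zeta_I=0$.

We always have $|\zeta_I|\le9$. For the first family, this follows from $|w_s|\le1$. For the second, $w_{s,k'}$ is $(2/\tau_{k'})$-Lipschitz when $k'<J$, and clocks have slope at most $3$. The two terms of $\tau_k\nabla\xi_{k,I}$ are therefore at most $6$ and $3$ in absolute value. When $k=J$, the first term is at most $2$ directly.

Put $\Delta=4\Lambda\tau_k$, and call $I$ \emph{hit} if $[\Phi_I(t),\Phi_I(t)+\Delta]$ contains a threshold of $s$. We claim that
\begin{equation}\label{eq:hit}
|\zeta_I|\le\Delta+9\cdot\mathbf1_{\{I\text{ is hit}\}}.
\end{equation}
For $k=0$, this holds because $\Delta\ge9$. For $k\ge1$, Lemma \ref{lm:blocks} and \eqref{eq:clocks} give $0\le\Phi_{\hat I}(t)-\Phi_I(t)\le3\Lambda\tau_k$. The averaging windows have length at most $2\tau_k$, and a clock advances by at most $3\tau_k$ in one time step. So every argument of $w_s$ that enters $\zeta_I$ lies in $[\Phi_I(t),\Phi_I(t)+\Delta]$. If $I$ is not hit, then $w_s$ is affine with slope $-1$ there. In that case $|\xi_{k,I}|\le\Delta$ and $\tau_k|\nabla\xi_{k,I}|\le3\tau_k$. This proves \eqref{eq:hit}.

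An interval of length $\Delta$ contains $\Delta$ thresholds on average. Thus $\E_s|\zeta_I|\le10\Delta=40\Lambda\tau_k$.

By \eqref{eq:clocks}, the values $\Phi_I(t)$ of different $k$-blocks are at least $\tau_k/2$ apart. Each threshold therefore hits at most $8\Lambda+1\le9\Lambda$ blocks. All the intervals in question lie in a range of length $\frac32(2\Lambda+1)+4\Lambda$, which contains at most $8\Lambda$ thresholds. Summing \eqref{eq:hit} over at most $3\Lambda/\tau_k$ blocks gives $\sum_I|\zeta_I|\le12\Lambda^2+9\cdot72\Lambda^2=660\Lambda^2$.

\section{Proof of Lemma \ref{lm:signs}}\label{app:signs}

Choose the labels independently and uniformly. By Hoeffding's inequality and $\sum_f(x_f^*)^2\le1/q$, some capacity is below $1/4$ with probability at most $2He^{-q/8}$. We show that \eqref{eq:frame} fails for a fixed $j$ with probability at most $1/5$. By Markov's inequality, it then fails for more than half of the indices with probability at most $2/5$, and the lemma follows.

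\emph{Step 1: smoothing a random walk.} This is an elementary version of the taut string approximation \cite{LS15}. Fix a session $f$ and an integer $b_f\ge1$. Extend $(\sigma_{if})_i$ to an infinite sequence of random signs, and consider its partial sums. Let $t_0=0$, and let $t_{u+1}$ be the first time after $t_u$ at which this walk has moved by $b_f$. For $t_u<i\le t_{u+1}$, let $e_{if}$ be the average of the signs over $(t_u,t_{u+1}]$. The partial sums of $\sigma_{if}-e_{if}$ are at most $2b_f$ in absolute value. Summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{i\le H}(\sigma_{if}-e_{if})z_{if}\Big|\le2b_fV_f(z).
\end{equation}
If $b_f|e_{if}|\ge y$, then $t_{u+1}-t_u\le b_f^2/y$. The walk then moves by at least $b_f/2$ from its position at time $i$ within $b_f^2/y$ steps, forward or backward. The maximal form of Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
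\Pr(b_f|e_{if}|\ge y)\le4e^{-y/8}.
\end{equation}

\emph{Step 2: a bound for linear forms.} Let $\gamma\ge1$ be a constant. Take $b_f=\lceil\gamma\sqrt{F_j}\rceil$ for $f\in\mathcal F_j$, and $b_f=\lceil\gamma\sqrt{F_{j-1}}\rceil$ otherwise. Then $\sum_{f\in\mathcal F_{\le j}}b_f^{-2}\le3/\gamma^2$ and $b_f^2\ge q$.

The sum $T_i=\sum_{f\in\mathcal F_{\le j}}e_{if}^2$ has independent terms. By \eqref{eq:tail}, its mean is $O(\gamma^{-2})$. By \eqref{eq:tail} and the Marcinkiewicz--Zygmund inequality,
\[
\big(\E|T_i-\E T_i|^{24}\big)^{1/24}=O\Big(\Big(\sum_{f\in\mathcal F_{\le j}}b_f^{-4}\Big)^{1/2}\Big)=O(q^{-1/2}).
\]
Since $H^{1/24}=q^{1/4}$, we get $\E\max_iT_i=O(\gamma^{-2}+q^{-1/4})$. There are at most $2q^8$ pairs $(i,f)$, so \eqref{eq:tail} also gives $\E\max_{i,f}|e_{if}|=O(\ln q/\sqrt{F_{j-1}})$.

For a constant $\delta>0$, let $\mathcal Z=\{z:P_j(z)=1,\ \Psi_j(z)\le\delta\}$. This set is compact. If it is empty, \eqref{eq:frame} holds with any $c_0\ge1/\delta$. Otherwise, write $\sigma=(\sigma-e)+e$ and use \eqref{eq:abel} for the first part. For the second part, use Cauchy--Schwarz on $\mathcal F_{\le j}$ and the bound on $\max|e_{if}|$ on $\mathcal F_{>j}$. This yields
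\[
\E\sup_{z\in\mathcal Z}\Big|\sum_{i,f}\sigma_{if}z_{if}\Big|=O(\gamma\delta+\gamma^{-1}+q^{-1/8})\le\frac1{100},
\]
once $\gamma$ is large, $\delta$ is small and $K$ is large.

\emph{Step 3: absolute values.} Let $\Sigma(z)=\sum_i|\sum_f\sigma_{if}z_{if}|$. The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT91} apply to the independent symmetric rows of $\sigma$ and give
\[
\E\sup_{z\in\mathcal Z}|\Sigma(z)-\E\Sigma(z)|\le4\,\E\sup_{z\in\mathcal Z}\Big|\sum_{i,f}\sigma_{if}z_{if}\Big|\le\frac1{25}.
\]
Khintchine's inequality gives $\E\Sigma(z)\ge P_j(z)/2$. So with probability at least $4/5$, we have $\Sigma(z)\ge1/4$ throughout $\mathcal Z$. By homogeneity, every $z$ then satisfies $P_j(z)\le4\Sigma(z)$ or $P_j(z)\le\Psi_j(z)/\delta$. This is \eqref{eq:frame} with $c_0=\max\{4,1/\delta\}$.

\end{document}
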